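# A Short Convergence Proof for the Partitioned Subgradient Method in Stochastic Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian dual of a stochastic mixed-integer program can be maximized by a subgradient method that acts separately on random batches of scenarios. We give a short proof of the convergence bound of Lim, Linderoth, Luedtke, and Wright for this method, with the same constants and under their assumptions: a dual solution exists, the subgradients are bounded, and the partitions are uniform and independent. The proof takes a single expectation, evaluates it by symmetry, and needs no variance estimate. The same calculation covers their asynchronous method. Their bound for that method holds as printed when there are two scenarios or the first-stage variables are nonnegative, but it fails in general. For $N$ scenarios, we show that the coefficient $2$ in its delay term can be replaced by $4(1-1/N)$, and by nothing smaller if arbitrary delays are allowed.

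**Keywords:** dual decomposition • subgradient methods • random projections • asynchronous optimization

## 1. Introduction

We revisit the convergence theory of two parallel subgradient methods for stochastic mixed-integer programs (SMIPs). A two-stage SMIP with equally likely scenarios $s\in S:=\{1,\dots,N\}$, $N\ge2$, has the form

$$
\min_{x,y_1,\dots,y_N}\Big\{c^\top x+\frac1N\sum_{s\in S}q_s^\top y_s:\ (x,y_s)\in F_s,\ s\in S\Big\},
$$

where $x\in\mathbb R^n$ is the first-stage decision and $F_s$ is the mixed-integer feasible set of scenario $s$. Dual decomposition (Carøe and Schultz 1999) gives each scenario its own copy of $x$ and prices the requirement that the copies agree. The resulting subproblems are

$$
\mathcal L_s(\lambda_s):=\min\big\{(c+\lambda_s)^\top x+q_s^\top y:\ (x,y)\in F_s\big\},\tag{1}
$$

and the dual problem is, up to a factor $1/N$,

$$
\max_{\lambda\in C}\ \mathcal L(\lambda):=\sum_{s\in S}\mathcal L_s(\lambda_s),\qquad C:=\Big\{\lambda=[\lambda_s]_{s\in S}:\ \sum_{s\in S}\lambda_s=0\Big\}.\tag{2}
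$$

A projected subgradient step for (2) must wait for all $N$ subproblems. Lim et al. (2021) proposed two ways to reduce the waiting. Their *partitioned* method updates each batch of a random partition of $S$ on its own, and their *asynchronous* method reuses old subproblem solutions.

Our main purpose is to simplify the proof of their convergence theorem for the partitioned method (their Theorem 2). The original proof identifies subgradients of an extended-valued version of (2), computes the mean of the random direction by conditioning on batches, bounds its second moment in a separate lemma, and then splits the step into a mean and a noise term.

We replace these steps with two observations. First, the change in squared distance to a solution is *linear* in a certain random projection matrix, so only the mean of that matrix matters. Second, this mean can be read off from the diagonal of the matrix, which is not random. No probability has to be calculated.

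We also treat their asynchronous result (their Theorem 3), one of whose constants needs correction. Their qualitative conclusions about convergence are unaffected.

After a review of related work, Section 2 fixes the assumptions and notation. Sections 3 and 4 state the results for the partitioned and asynchronous methods, and Section 5 concludes. The appendices contain all proofs, none of which relies on a cited result.

### 1.1. Related Work

The algorithms studied here are due to Lim et al. (2021), as is the bound in Theorem 1. Theirs is the only earlier proof of that bound known to us. Like them, we use the classical device of telescoping squared distances (Ermoliev 1966, Shor 1985).

The closest work in technique is that of Necoara et al. (2017), who minimize smooth separable functions under a sum constraint by updating one random batch at a time. They express the expected progress through a mean matrix, which they evaluate on the complete graph by counting subsets. Necoara and Takáč (2018) extend this viewpoint to general sketches and linear constraints, again for smooth objectives. Our argument differs in two respects. It tracks the distance to a solution, as a nonsmooth objective requires, and it obtains the mean matrix without counting.

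The use of $P^\top P=P$ to turn a second moment into a first moment is well known from randomized gossip (Boyd et al. 2006) and sketch-and-project methods (Gower and Richtárik 2015). It also underlies the orthogonality relation (B.2) of Lim et al. (2021). Symmetry arguments like ours are standard in sampling without replacement, and Ryabinin et al. (2021) study averaging over random partitions. Our contribution is to combine these familiar ideas so that the intermediate lemmas are no longer needed.

Delayed subgradients were analyzed by Nedić et al. (2001) and, for scenario decomposition, by Aravena and Papavasiliou (2021). Our treatment of the delay term follows Lim et al. (2021), with a sharper estimate of each term.

## 2. Subgradients and Projections for the Lagrangian Dual

This section records the one property of $\mathcal L$ that drives the analysis and writes the search directions in matrix form. All norms are Euclidean.

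### 2.1. Subgradients and Assumptions

Each $\mathcal L_s$ is a minimum of affine functions and is therefore concave. Suppose that $(x_s,y_s)$ solves (1) at $\lambda_s$. This pair remains feasible for any other multiplier $\mu_s$, so $\mathcal L_s(\mu_s)\le\mathcal L_s(\lambda_s)+\langle x_s,\mu_s-\lambda_s\rangle$. Thus $x_s$ is a subgradient of the concave function $\mathcal L_s$ at $\lambda_s$. Summing over $s$, with $x=[x_s]_{s\in S}$, gives

$$
\mathcal L(\mu)-\mathcal L(\lambda)\le\langle x,\mu-\lambda\rangle\qquad\text{for all }\mu.\tag{3}
$$

Neither $\lambda$ nor $\mu$ has to belong to $C$.

We assume throughout that (2) has a solution $\lambda^*$, that $\lambda^1\in C$, and that the step lengths $\alpha_k>0$ are fixed in advance. We write $x_s^k$ for the subgradient of $\mathcal L_s$ computed at the iterate $\lambda_s^k$. The theorems require $\|x_s^k\|\le M$ only for these computed subgradients, which is implied by the hypotheses of Lim et al. (2021).

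### 2.2. Centering as a Projection

An $N\times N$ matrix $A$ acts on a block vector $u=[u_s]_{s\in S}$ by $(Au)_s=\sum_tA_{st}u_t$. Given a partition of $S$, let $P$ be the matrix that subtracts batch averages:

$$
(Pu)_s:=u_s-\frac1{|T|}\sum_{t\in T}u_t,\qquad\text{where $T$ is the batch containing $s$}.\tag{4}
$$

This is the orthogonal projection onto the vectors that sum to zero on every batch. In particular, $Pu\in C$ and $\|Pu\|^2=\langle Pu,u\rangle$. For the partition with the single batch $S$, we denote the matrix by $\Pi$. It is the orthogonal projection onto $C$.

## 3. The Partitioned Method

Let $K\ge2$ be a divisor of $N$, and define

$$
\rho:=\frac{1-1/N}{1-1/K}=\frac{K(N-1)}{N(K-1)}.
$$

In our notation, Algorithm 2 of Lim et al. (2021) generates its iterates as follows.

**Algorithm 1** (Partitioned Subgradient Method). For $k=1,2,\dots$:

1. Compute $x^k=[x^k_s]_{s\in S}$ at $\lambda^k$.
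2. Draw a uniformly random partition of $S$ into batches of size $K$, independently of the history so far, and let $P_k$ be its matrix (4).
3. Set $\lambda^{k+1}=\lambda^k+\alpha_k\rho P_kx^k$.

All iterates lie in $C$. The following is Theorem 2 of Lim et al. (2021); our proof is in Appendix A.

**Theorem 1.** *Under the assumptions of Section 2.1, let $(\lambda^k)$ be generated by Algorithm 1, with $\|x_s^k\|\le M$ for all $s$ and $k$. Then, for every $L\ge1$,*

$$
\sum_{k=1}^L\alpha_k\,\mathbb E\big[\mathcal L(\lambda^*)-\mathcal L(\lambda^k)\big]\le\frac12\|\lambda^1-\lambda^*\|^2+\frac12\rho NM^2\sum_{k=1}^L\alpha_k^2 .
$$

Dividing by $A_L:=\sum_{k=1}^L\alpha_k$ and using concavity of $\mathcal L$ gives their Corollary 2.

**Corollary 1.** *In the setting of Theorem 1, the average $\tilde\lambda^L:=A_L^{-1}\sum_{k=1}^L\alpha_k\lambda^k$ satisfies*

$$
\mathbb E\big[\mathcal L(\lambda^*)-\mathcal L(\tilde\lambda^L)\big]\le\frac{\|\lambda^1-\lambda^*\|^2+\rho NM^2\sum_{k=1}^L\alpha_k^2}{2A_L}.
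$$

When $K=N$, we have $P_k=\Pi$ and $\rho=1$, and these are the classical bounds for the projected subgradient method. For general $K$, the proof explains the factor $\rho$: it is the ratio of the diagonal entries of $\Pi$ to those of $P_k$.

## 4. The Asynchronous Method

In Algorithm 4 of Lim et al. (2021), the information used for scenario $s$ at step $k$ comes from some iteration $\tau_s^k\in\{1,\dots,k\}$. The iterates satisfy

$$
\lambda^{k+1}=\lambda^k+\alpha_k\Pi\hat x^k,\qquad\text{where }\ \hat x^k_s:=x_s^{\tau_s^k},\quad\hat\lambda_s^k:=\lambda_s^{\tau_s^k}.\tag{5}
$$

We allow the indices $\tau_s^k$ to be arbitrary, which covers every run of that algorithm. With $A_L$ and $\tilde\lambda^L$ as above, define

$$
\bar\lambda^L:=\frac1{A_L}\sum_{k=1}^L\alpha_k\hat\lambda^k,\qquad
\Delta_L:=\sum_{k=1}^L\alpha_k\sum_{s\in S}\sum_{i=\tau_s^k}^{k-1}\alpha_i .
$$

The two results of this section are proved in Appendix B.

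**Theorem 2.** *Under the assumptions of Section 2.1, let $(\lambda^k)$ satisfy (5), with $\|\hat x_s^k\|\le M$ for all $s$ and $k$. Then, for every $L\ge1$,*

$$
\mathcal L(\lambda^*)-\mathcal L(\bar\lambda^L)\le\frac{\|\lambda^1-\lambda^*\|^2+M^2\big(N\sum_{k=1}^L\alpha_k^2+\kappa\Delta_L\big)}{2A_L}\tag{6}
$$

*with $\kappa=4(1-1/N)$. If all $\hat x^k_s$ are componentwise nonnegative, then (6) holds with $\kappa=2(1-1/N)$. In either case,*

$$
\operatorname{dist}(\bar\lambda^L,C)\le\|\bar\lambda^L-\tilde\lambda^L\|\le\frac{2M\Delta_L}{A_L}.\tag{7}
$$

Theorem 3 of Lim et al. (2021) asserts (7), together with (6) for $\kappa=2$. We therefore recover their full statement when $N=2$ or when the first-stage variables are nonnegative. We do not prove it in general, because it is false.

**Proposition 1.** *There is a three-scenario SMIP satisfying the hypotheses of Theorem 2, and a run of Algorithm 4 of Lim et al. (2021) on it, for which (6) fails with $\kappa=2$. Moreover, for each $N\ge2$ and each $\kappa<4(1-1/N)$, inequality (6) fails for some $N$-scenario SMIP satisfying those hypotheses and some choice of $L$ and the indices $\tau_s^k$.*

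The discrepancy arises in their display (B.5), where the delay term is divided by $2A_L$ instead of $A_L$. With that factor restored, their argument gives $\kappa=4$. Their conclusions about convergence under bounded delays do not depend on the value of this constant.

## 5. Conclusions

The convergence bound for the partitioned method follows from one expansion of a square and the identity $\rho\,\mathbb E P_k=\Pi$. The same expansion gives the asynchronous bound, with a delay coefficient that is best possible under arbitrary delays. We have not analyzed the method that combines partitioning with asynchronous updates. In that method, the information available at a step may depend on the partition, so the independence used in Appendix A can fail.

## Appendix A. Proof from Section 3

**Proof of Theorem 1.** Fix $k$, and write $d=\lambda^k-\lambda^*\in C$, $x=x^k$, $\alpha=\alpha_k$, and $P=P_k$. Because $\|Px\|^2=\langle Px,x\rangle$, expanding $\|d+\alpha\rho Px\|^2$ gives

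$$
\|\lambda^{k+1}-\lambda^*\|^2-\|\lambda^k-\lambda^*\|^2=\alpha\,\langle\rho Px,\ 2d+\alpha\rho x\rangle.\tag{A.1}
$$

The right-hand side is linear in $P$, and $\rho\,\mathbb EP=\Pi$. Indeed, both matrices have zero row sums, and both have diagonal entries $\rho(1-1/K)=1-1/N$. Within each matrix the off-diagonal entries are all equal, since relabeling the scenarios does not change the distribution of the partition. These three properties determine the matrix.

As $P$ is independent of $(d,x)$, the expectation of (A.1) given $(d,x)$ is

$$
\alpha\langle\Pi x,\,2d+\alpha\rho x\rangle
=2\alpha\langle x,d\rangle+\alpha^2\rho\|\Pi x\|^2
\le-2\alpha\big[\mathcal L(\lambda^*)-\mathcal L(\lambda^k)\big]+\alpha^2\rho NM^2.\tag{A.2}
$$

Here we used $\Pi d=d$, inequality (3), and $\|\Pi x\|^2\le\|x\|^2\le NM^2$. Take full expectations, which are finite because each step is bounded, and sum over $k=1,\dots,L$. The left-hand sides of (A.1) telescope to at least $-\|\lambda^1-\lambda^*\|^2$. Rearranging and dividing by two gives the theorem. $\square$

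## Appendix B. Proofs from Section 4

**Proof of Theorem 2.** Apply (A.1) and the equality in (A.2) with $P=\Pi$, $\rho=1$, and $x=\hat x^k$. Splitting $\lambda^k-\lambda^*$ at $\hat\lambda^k$ and using (3) at $\hat\lambda^k$, we obtain

$$
\|\lambda^{k+1}-\lambda^*\|^2-\|\lambda^k-\lambda^*\|^2
\le-2\alpha_k\big[\mathcal L(\lambda^*)-\mathcal L(\hat\lambda^k)\big]+\alpha_k^2NM^2+2\alpha_k\langle\hat x^k,\lambda^k-\hat\lambda^k\rangle.\tag{B.1}
$$

By (5),

$$
\lambda_s^k-\hat\lambda_s^k=\sum_{i=\tau_s^k}^{k-1}\frac{\alpha_i}{N}\sum_{t\ne s}\big(\hat x_s^i-\hat x_t^i\big).\tag{B.2}
$$

Each product $\langle\hat x_s^k,\hat x_s^i-\hat x_t^i\rangle$ is at most $2M^2$, and it is at most $M^2$ when the vectors are nonnegative. There are $N-1$ indices $t\ne s$, so in both cases the last terms of (B.1), for $k=1,\dots,L$, add up to at most $\kappa M^2\Delta_L$. Summing (B.1), dividing by $2A_L$, and using concavity of $\mathcal L$ proves (6).

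The first inequality in (7) holds because $\tilde\lambda^L\in C$. For the second, (B.2) gives

$$
A_L\|\bar\lambda^L-\tilde\lambda^L\|\le\sum_{k=1}^L\alpha_k\sum_{s\in S}\|\lambda_s^k-\hat\lambda_s^k\|\le2M\Delta_L.\qquad\square
$$

**Proof of Proposition 1.** Fix $N$ and $L$, let $n=1$, and put

$$
v:=(-1,\dots,-1,1),\qquad g:=\Pi v=\Big(-\frac2N,\dots,-\frac2N,\,2-\frac2N\Big),\qquad\gamma:=4\Big(1-\frac1N\Big).
$$

Then $\|g\|^2=\sum_s|g_s|=\gamma$ and $g_N=\gamma/2$. Consider the SMIP with $c=0$, $q_s=-Lg_s$, and $F_s=\{(x,y):y=x\in\{-1,0,1\}\}$. Its dual functions are $\mathcal L_s(\lambda_s)=-|\lambda_s-Lg_s|$. Hence $\lambda^*=Lg\in C$ solves (2), and every subgradient is bounded by $M=1$.

Start at $\lambda^1=0$ with $\alpha_k=1$. At $\lambda_s=jg_s$ with $0\le j<L$, the unique subgradient of $\mathcal L_s$ is $v_s$. By induction, $\lambda^k=(k-1)g$ and $\hat x^k=v$ for all $k\le L$, whatever the delays.

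Suppose that only scenario $N$ is delayed, so that $\Delta_L=\sum_{k=1}^L(k-\tau_N^k)$. Then

$$
2L\big[\mathcal L(\lambda^*)-\mathcal L(\bar\lambda^L)\big]=2\sum_{s\in S}|g_s|\sum_{k=1}^L(L+1-\tau_s^k)=\gamma L^2+\gamma L+\gamma\Delta_L .
$$

The numerator in (6) equals $\gamma L^2+NL+\kappa\Delta_L$, and its denominator is $2L$. Thus (6) holds if and only if

$$
(\gamma-\kappa)\Delta_L\le(N-\gamma)L.\tag{B.3}
$$

If $\tau_N^k=1$ for all $k$, then $\Delta_L=L(L-1)/2$, and (B.3) fails for large $L$ whenever $\kappa<\gamma$. This proves the second claim.

For the first claim, take $N=L=3$. Run Algorithm 4 of Lim et al. (2021) with one worker and queue threshold zero, dispatching the scenarios in the order $1,2,3$. The first step waits for all three results. Each later step is triggered when the queue empties, that is, when scenario 3 is dispatched. At that moment all earlier jobs have returned, and we let the new job return after the step is taken.

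Scenarios 1 and 2 are then always current, while $(\tau_3^1,\tau_3^2,\tau_3^3)=(1,1,2)$, so $\Delta_3=2$. The left-hand side of (6) is $56/9=112/18$. With $\kappa=2$, the right-hand side is $37/6=111/18$. $\square$
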